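# Computational Optimality of the Hinge Loss for Classification with a Reject Option

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers with a reject option are commonly trained by minimizing a convex surrogate, such as the generalized hinge loss of Bartlett and Wegkamp. We ask whether another efficient method could offer a better guarantee, and answer this question in the statistical query model. Call a loss attainable if some efficient learner, free to output any classifier, has risk no larger than the least expected loss of an affine discriminant function, for every distribution and up to any fixed error. We prove that a continuous loss of at most linear growth is attainable if and only if it lies above a rescaled and shifted generalized hinge loss. More generally, for every finite decision problem and every bounded distribution of scores, we determine exactly the risk that efficient learners can guarantee. A single convex program achieves it. The lower bound rests on a new property of bounded independence: for every constant $K$, $Kr$-wise independence controls nothing but the mean of a polynomial of degree $r$, even when laws are compared in $L_1$.

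**Keywords:** agnostic learning, bounded independence, convex surrogate loss, hinge loss, reject option, statistical queries

## 1. Introduction

A classifier with a reject option sees an observation $X$ and either guesses its label $Y\in\{-1,1\}$ or declines to do so. A wrong guess costs $1$ and a rejection costs $d\in(0,1/2]$ (Chow, 1970). We write $L(g)$ for the expected cost of a possibly randomized classifier $g$. Since $L$ is hard to minimize, Bartlett and Wegkamp (2008) introduced the convex loss

$$\phi_d(z)=\max\Big\{0,\ 1-z,\ 1-\frac{1-d}{d}z\Big\}.$$

Given a discriminant function $f$, they reject when $|f(x)|$ is below a threshold and report the sign of $f(x)$ otherwise. If the threshold is drawn uniformly from $[0,1]$, this rule has risk at most $d\,\mathbb E\phi_d(Yf(X))$. For a ball $\mathcal F$ of affine functions, convex optimization therefore finds a classifier $\widehat g$ with

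$$L(\widehat g)\le \inf_{f\in\mathcal F}\mathbb E\psi(Yf(X))+\varepsilon \tag{1}$$

for $\psi=d\phi_d$, whatever the distribution.

This bound charges heavily for a few badly misclassified observations, and one would prefer a smaller $\psi$. Nothing in (1) requires $\psi$ to be convex. The learner need not minimize $\psi$, and $\widehat g$ need not be built from an affine function. For which losses, then, can (1) be achieved efficiently?

We answer this for learners that make polynomially many statistical queries (Kearns, 1998). If $\psi\ge 0$ is continuous and grows at most linearly, then (1) can be achieved for every $\varepsilon>0$ if and only if there are $c,b\in\mathbb R$ such that

$$\psi(z)\ \ge\ \psi_{c,b}(z):=\max\{0,\ d-d(cz-b),\ d-(1-d)(cz+b)\}\qquad\text{for all }z. \tag{2}$$

Here $\psi_{c,0}(z)=d\phi_d(cz)$. In particular, the loss of Bartlett and Wegkamp cannot be lowered on any interval, by any amount. For $d=1/2$ this is a statement about the ordinary hinge loss, and to our knowledge it is new in that case too.

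Earlier optimality results compare the hinge loss with other convex methods. Ben-David et al. (2012) show that it gives essentially the best error bound among convex losses, and Daniely et al. (2014) prove lower bounds for kernel methods. In the other direction, when all margins are bounded, polynomial time algorithms can improve on the worst-case hinge bound by any constant factor (Birnbaum and Shalev-Shwartz, 2012).

Known hardness results mostly concern the number of errors. Guruswami and Raghavendra (2009) treat learners that output a halfspace, and Mozannar et al. (2023) treat linear classifier and rejector pairs. For unrestricted output, Daniely (2016), Diakonikolas and Kane (2022) and Tiegel (2023) show that learning is hard even when some halfspace is almost always correct. This disposes of bounded losses. However, their discriminant functions can be very large where they err, so these results do not address losses comparable to the hinge loss. Closest in spirit are the theorems of Dachman-Soled et al. (2015) and Diakonikolas et al. (2021), which show that $L_1$ polynomial regression is optimal among statistical query algorithms for uniform and Gaussian marginals. Our theorem leaves the marginal free and identifies the exact risk at which polynomial complexity ends. Like the theorem of Raghavendra (2008) on constraint satisfaction, it turns every instance on which a convex relaxation does badly into a lower bound for other algorithms.

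Section 2 associates a hinge loss with any finite decision problem and gives a dual formula for its risk. Section 3 states the main results and reduces them to a proposition on bounded independence. That proposition is the main step, and we prove it in Section 4.

## 2. The Hinge Loss of a Decision Problem

Fix finite sets $\mathcal Y$ of labels and $\mathcal A$ of decisions, and a loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$. A classifier $g$ assigns a random decision to each observation, and $L(g)$ is its expected loss. For a probability vector $p$ on $\mathcal Y$, let

$$H(p)=\min_{a\in\mathcal A}\sum_y p_y\,\ell(a,y).$$

For the reject option, $H=\min\{\eta,1-\eta,d\}$, where $\eta$ is the probability of the label $+1$.

**Definition 1** *A convex surrogate is a function $\phi:\mathbb R^k\times\mathcal Y\to\mathbb R$, convex in its first argument, such that*

$$\sum_y p_y\,\phi(u,y)\ge H(p)\qquad\text{for all }u\text{ and }p. \tag{3}$$

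By the minimax theorem, (3) holds exactly when each $u$ can be assigned a random decision whose expected loss is at most $\phi(u,y)$ for every $y$.

The simplex is covered by the polytopes $\{p: a\text{ attains }H(p)\}$, $a\in\mathcal A$. Let $\mathcal V$ be the set of their vertices; it contains the point masses. Let $\mathcal S$ be the Euclidean space of arrays $v=(v_{p,y}:p\in\mathcal V,\ p_y>0)$ with $\sum_y p_yv_{p,y}=0$ for every $p\in\mathcal V$. Define

$$\Phi(v,y)=\max_{p\in\mathcal V:\,p_y>0}\{H(p)+v_{p,y}\}.$$

For related ways of building piecewise linear surrogates from $H$, see Fathony et al. (2018) and Finocchiaro et al. (2019).

For the reject option with $d<1/2$, the vertices are $\eta=0,d,1-d,1$, and in suitable coordinates

$$\Phi(v,1)=\max\{0,\ d-dv_1,\ d-(1-d)v_2\},\qquad \Phi(v,-1)=\max\{0,\ d+(1-d)v_1,\ d+dv_2\}.$$

On the diagonal $v_1=v_2=u$ this is $d\phi_d(yu)$. For $d=1/2$ there is one coordinate, and $\Phi$ is half the ordinary hinge loss.

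**Proposition 2** *The function $\Phi$ is a convex surrogate. For every convex surrogate $\phi$ there is an affine map $A:\mathbb R^k\to\mathcal S$ with $\Phi(A(u),y)\le\phi(u,y)$ for all $u$ and $y$.*

**Proof** By construction, $\Phi$ satisfies (3) for $p\in\mathcal V$. Since $H$ is linear on each polytope, (3) follows for all $p$.

Fix $p\in\mathcal V$, and let $\phi^*(\cdot,y)$ be the convex conjugate of $\phi(\cdot,y)$. The conjugate of a sum of finite convex functions is the infimal convolution of their conjugates, and the infimum is attained (Rockafellar, 1970, Theorem 16.4). Hence there are vectors $s_y$, for $p_y>0$, with $\sum_y p_ys_y=0$ and

$$-\sum_y p_y\phi^*(s_y,y)=\inf_u\sum_y p_y\phi(u,y)\ge H(p).$$

The affine functions $\langle s_y,u\rangle-\phi^*(s_y,y)$ lie below $\phi(u,y)$, and their $p$-average is a constant not less than $H(p)$. Lower them by a common constant until the average is $H(p)$, and write the results as $H(p)+A_{p,y}(u)$. This defines $A$. ■

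Let $Q$ be the law of a bounded score vector $U\in\mathbb R^k$ together with a label $Y$. The best bound that a convex surrogate derives from these scores is

$$\Lambda(Q)=\inf_{\phi}\mathbb E\phi(U,Y)=\inf_{A\text{ affine}}\mathbb E\Phi(A(U),Y).$$

Its dual form splits $Q$ into parts in which the mean score carries no information about the label.

**Lemma 3** *If $Q$ has finite support, there is a random element $V$ of $\mathcal V$, defined jointly with $(U,Y)\sim Q$, such that*

$$\mathbb P\{Y=y\mid V\}=V_y,\qquad \mathbb E[U\mid V,Y]=\mathbb E[U\mid V],\qquad \mathbb EH(V)=\Lambda(Q).$$

**Proof** Let $\mu$ range over the polytope of laws of $(V,U,Y)$ with $(U,Y)\sim Q$ and $V_Y>0$. By linear programming duality,

$$\Lambda(Q)=\inf_A\max_\mu\mathbb E_\mu[H(V)+A_{V,Y}(U)]=\max_\mu\inf_A\mathbb E_\mu[H(V)+A_{V,Y}(U)].$$

For an optimal $\mu$, the linear functional $A\mapsto\mathbb E_\mu A_{V,Y}(U)$ is bounded below and hence zero. This gives the third identity.

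Now take $p\in\mathcal V$, two labels $y,y'$ in its support and an affine function $h$. Put $A_{p,y}=h/p_y$ and $A_{p,y'}=-h/p_{y'}$, with all other entries zero. We find that $\mathbb E\big[h(U)\mathbf 1[V=p,Y=y]\big]/p_y$ does not depend on $y$. The choice $h=1$ gives the first identity, and linear $h$ then gives the second. ■

## 3. Optimality among Statistical Query Learners

Let $X\in[-1,1]^N$, and let $\mathcal F_N$ be the class of affine maps $\mathbb R^N\to\mathbb R^k$ whose vector of coefficients has Euclidean norm at most $N$. The decision problem and $k$ stay fixed while $N$ grows.

**Definition 4** *A statistical query is a function $h(x,y)$ with values in $[-1,1]$. An answer is valid at tolerance $\tau$ if it is within $\tau$ of $\mathbb Eh(X,Y)$. A learner is efficient if, for some integer $K$ and all large $N$, it outputs a classifier after at most $N^K$ queries of tolerance $N^{-K}$.*

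The learner may be adaptive and randomized, and its guarantees must hold for all valid answers. Neither its computation nor the form of its output is restricted. Its queries can be answered, with high probability, from polynomially many observations.

**Proposition 5** *There is a deterministic efficient learner, depending only on $\ell$ and using polynomially many arithmetic operations, with the following property. For every convex surrogate $\phi$, all large $N$ and every distribution,*

$$L(\widehat g)\le\inf_{f\in\mathcal F_N}\mathbb E\phi(f(X),Y)+1/N.$$

**Proof** We use subgradient descent with inexact gradients, as in Feldman et al. (2017). Minimize $\mathbb E\Phi(v(X),Y)$ over affine maps $v:\mathbb R^N\to\mathcal S$ of norm at most $N^2$. There are $D=(N+1)\dim\mathcal S$ parameters. Since $\Phi$ is 1-Lipschitz, each coordinate of a subgradient is one query. The average of $T$ projected subgradient iterates is optimal within $2N^2\sqrt D\,(T^{-1/2}+\tau)$. This is at most $1/N$ for polynomial $T$ and $1/\tau$.

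Output the random decision that (3) assigns to $\widehat v(x)$. Its risk is at most $\mathbb E\Phi(\widehat v(X),Y)$. With $A$ from Proposition 2, every map $A\circ f$ with $f\in\mathcal F_N$ has norm at most $N^2$ once $N$ is large, and the claim follows. ■

We call this the *hinge learner*.

**Definition 6** *A distribution of $(X,Y)$ is a $\delta$-realization of $Q$ if there are $f\in\mathcal F_N$ and a jointly defined random vector $U$ with $(U,Y)\sim Q$ and $\mathbb E\|f(X)-U\|\le\delta$.*

*A loss $\psi:\mathbb R^k\times\mathcal Y\to[0,\infty)$ is attainable if for every $\varepsilon>0$ some efficient learner satisfies*

$$L(\widehat g)\le\inf_{f\in\mathcal F_N}\mathbb E\psi(f(X),Y)+\varepsilon$$

*with probability at least $2/3$, for all large $N$ and every distribution.*

Our main result says that the hinge learner is optimal for each distribution of scores separately.

**Theorem 7** *Let $Q$ have bounded support and let $\varepsilon>0$.*

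*(i) There is a $\delta>0$ such that, for all large $N$, the hinge learner has risk at most $\Lambda(Q)+\varepsilon$ on every $\delta$-realization of $Q$.*

*(ii) For every $\delta>0$, every efficient learner and all large $N$, there is a $\delta$-realization of $Q$ on $\{-1,1\}^N$, and a valid way of answering queries, for which*

$$L(\widehat g)\ge\Lambda(Q)-\varepsilon$$

*with probability at least $1-\varepsilon$.*

The convex envelope $\check\psi(u,y)$ of a loss is the infimum of $\mathbb E\psi(U,y)$ over finitely supported $U$ with mean $u$. It is the largest convex minorant of $\psi(\cdot,y)$.

**Theorem 8** *Let $\psi$ be continuous, with $0\le\psi(u,y)\le C(1+\|u\|)$ for some $C$. Then $\psi$ is attainable if and only if $\check\psi$ is a convex surrogate. In that case the hinge learner attains it.*

**Corollary 9** *Consider the reject option with cost $d$. Let $\psi:\mathbb R\to[0,\infty)$ be continuous and of at most linear growth. The loss $\psi(yu)$ is attainable if and only if (2) holds for some $c$ and $b$. If it is attainable, then:*

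*(a) $\psi(0)\le d$ implies that $\psi(z)\ge d\phi_d(cz)$ for some $c$ and all $z$;*

*(b) $\psi\le d\phi_d$ implies $\psi=d\phi_d$;*

*(c) $\psi(z)=o(|z|)$ as $|z|\to\infty$ implies $\psi\ge d$, so that (1) is no better than always rejecting.*

**Remark 10** *As an example, let $Y$ be uniform and independent of the margin $YU$, which equals $-R\le-1$ with probability $\alpha$ and $1$ otherwise. Suppose $\beta=\alpha(R+1)/2\le d$. The sign of $U$ has risk $\alpha$, but efficient learners can guarantee only $\Lambda(Q)=\beta$.*

*Indeed, $\psi_{c,c-1}$ with $c=1/(2-2d)$ has expectation $\beta$. Conversely, $YU$ is a mean-preserving spread of a sign that equals $-1$ with probability $\beta$. Jensen's inequality and (3) then give $\Lambda(Q)\ge\beta$.*

**Remark 11** *The lower bounds need no complexity assumption, but they concern statistical query learners. We do not prove them for all polynomial time algorithms.*

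*Some growth condition is needed in Theorem 8. The loss $d\phi_d(y(u^2-1))$ is attainable by using quadratic features, although its envelope vanishes at $u=0$ for both labels. Growth strictly between linear and quadratic remains open. Similarly, Theorem 7(ii) fails for $\delta=0$: if $f(X)$ takes a fixed finite set of values, polynomial features of bounded degree reach the Bayes risk of $Q$.*

The proofs depend on the next result. A distribution on $\{-1,1\}^B$ is *$t$-uniform* if every set of at most $t$ coordinates is uniformly distributed. A polynomial of degree at most $t$ has the same mean under all such distributions. We show that in general nothing else is determined, even when $t$ exceeds the degree by an arbitrary factor.

**Proposition 12** *Let $K$ be a positive integer, let $\delta>0$, and let $Q_1,\dots,Q_m$ be finitely supported laws on $\mathbb R^k$ with mean zero. There are positive integers $r$ and $B$, a polynomial map $\Gamma:\{-1,1\}^B\to\mathbb R^k$ of degree at most $r$, and $Kr$-uniform distributions $\mu_1,\dots,\mu_m$ with the following property. For each $i$, one can couple $Z\sim\mu_i$ and $U\sim Q_i$ so that $\mathbb E\|\Gamma(Z)-U\|\le\delta$.*

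Section 4 contains the proof. To use it, we hide the $B$ variables among many others, as do Dachman-Soled et al. (2015), and take monomials as features, as does Daniely (2016). The orthogonality argument goes back to Blum et al. (1994).

**Proof [Proof of Theorem 7]** For (i), choose $A$ with $\mathbb E\Phi(A(U),Y)\le\Lambda(Q)+\varepsilon/2$. Then apply Proposition 5 to the Lipschitz convex surrogate $\Phi(A(u),y)$.

For (ii), first round $U$ at random to a fine grid, preserving its conditional mean. This moves $U$ by an arbitrarily small amount, and by Jensen's inequality it does not decrease $\Lambda$. We may therefore assume that $Q$ has finite support.

Take $V$ from Lemma 3 and write $m_V=\mathbb E[U\mid V]$. The conditional laws of $U-m_V$ given $(V,Y)=(p,y)$ have mean zero. Let $K$ be the exponent of the learner. Apply Proposition 12 to these laws with $3K+1$ in place of $K$. This gives $r$, $B$, $\Gamma$ and $t$-uniform distributions $\mu_{p,y}$, where $t=(3K+1)r$. None of these depends on $N$.

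For large $N$, Bertrand's postulate provides a prime $q\ge B$ with

$$|\mathcal V|+(Bq+1)^r\le N,\qquad q\ge cN^{1/r},$$

where $c>0$ does not depend on $N$. Let $Z$ be a matrix of signs with rows $1,\dots,B$ and columns indexed by the field $\mathbb F_q$. For each polynomial $s$ over $\mathbb F_q$ of degree at most $t$, define a law $P_s$ of $(V,Y,Z)$ as follows. Draw $(V,Y)$ as above, draw

$$Z_s=(Z_{1,s(1)},\dots,Z_{B,s(B)})$$

from $\mu_{V,Y}$, and fill the other entries with independent uniform signs. Under a further law $P_0$, the pair $(V,Y)$ has the same distribution, while $Z$ is uniform and independent of it.

The observation $X\in\{-1,1\}^N$ lists a sign for each $p\in\mathcal V$ telling whether $V=p$, followed by all products of at most $r$ entries of $Z$, padded with ones. Then $m_V+\Gamma(Z_s)$ is an affine function of $X$ whose norm is bounded independently of $N$. So each $P_s$ is a $\delta$-realization of $Q$ for large $N$. Under $P_0$ the conditional law of $Y$ given $X$ is $V$, so every classifier has $P_0$-risk at least $\mathbb EH(V)=\Lambda(Q)$.

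Write $dP_s/dP_0=1+e_s$, so that $\|e_s\|^2\le2^B$ in $L_2(P_0)$. For fixed $(V,Y)$, every monomial in the Fourier expansion of $e_s$ involves more than $t$ entries of $Z_s$. Two distinct polynomials $s$ agree in at most $t$ points. Hence the functions $e_s$ are orthogonal. By Bessel's inequality, for any query $h$,

$$\#\{s:\ |P_sh-P_0h|>N^{-K}\}\le2^BN^{2K}. \tag{4}$$

Fix the random choices of the learner and answer each query $h$ by $P_0h$. Regard the expected loss of the resulting classifier at $(x,y)$ as one more query. The fraction of polynomials $s$ that lie in the set (4) for at least one of these queries is at most

$$\frac{(N^K+1)\,2^BN^{2K}}{q^{t+1}}=O(1/N).$$

For every other $s$, all the answers are valid under $P_s$, and the $P_s$-risk of the output is at least $\Lambda(Q)-N^{-K}$. Averaging over the random choices, we find one $s$ for which this happens with probability $1-O(1/N)$. For that $s$, answer $P_0h$ whenever it is valid and $P_sh$ otherwise. ■

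**Proof [Proof of Theorem 8]** If $\check\psi$ is a convex surrogate, apply Proposition 5 and use $\check\psi\le\psi$.

Conversely, let $\psi$ be attainable, and fix $u$, $p$ and $\varepsilon\in(0,1/2)$. Draw $Y$ from $p$. Given $Y=y$, let $U$ have finite support, mean $u$, and expected loss at most $\check\psi(u,y)+\varepsilon$. By Jensen's inequality and (3), the law $Q$ of $(U,Y)$ has $\Lambda(Q)\ge H(p)$.

By continuity and linear growth, there is a $C'>0$ such that

$$\psi(v,y)\le\psi(u',y)+\varepsilon+C'\|v-u'\|$$

for all $v$ and all $(u',y)$ in the support of $Q$. So on every $(\varepsilon/C')$-realization of $Q$, the learner attaining $\psi$ within $\varepsilon$ has risk at most $\sum_yp_y\check\psi(u,y)+4\varepsilon$ with probability at least $2/3$. Theorem 7(ii) now gives

$$H(p)\le\sum_yp_y\check\psi(u,y)+5\varepsilon.$$

Let $\varepsilon\to0$. ■

**Proof [Proof of Corollary 9]** It suffices to check (3) at $\eta=0,d,1-d,1$. For the nonnegative function $\check\psi(yu)$, this reduces to

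$$(1-d)\check\psi(u)+d\check\psi(-u)\ge d\qquad\text{for all }u.$$

This holds if $\check\psi\ge\psi_{c,b}$. Conversely, if it holds, the proof of Proposition 2 at $\eta=1-d$ gives an affine function $cu-b$ with

$$\check\psi(u)\ge d-d(cu-b),\qquad\check\psi(-u)\ge d+(1-d)(cu-b).$$

These inequalities imply (2).

Claim (a) holds because $\psi_{c,b}(0)>d$ for $b\ne0$. For (b), the inequality $\phi_d(cz)\le\phi_d(z)$ forces $c\ge1$ at $z=1$ and $c\le1$ at $z=-1$. For (c), sublinear growth forces $c=0$, and $\psi_{0,b}\ge d$. ■

## 4. Bounded Independence, Hidden Switches, and Random Walks

We prove Proposition 12 in three stages. First we show that the $L_1$ norm of a polynomial of degree $r$ can be switched off by a change of distribution that no $Kr$ coordinates can detect. We then shape this polynomial into one step of a random walk. Finally we stop the walk so as to produce any prescribed centered law.

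In this section an unadorned $\mathbb E$ refers to uniform signs. The *order* of a function on the cube is the least degree of a monomial in its Fourier expansion, and the zero function has infinite order. A density $F$ is $t$-uniform exactly when $F-1$ has order greater than $t$. We use three elementary facts.

1. Orders add under multiplication of functions of disjoint sets of variables.

2. Suppose blocks of variables are drawn one after another, each from a $t$-uniform distribution that may depend on the past. Then the joint distribution is $t$-uniform. Indeed, a nonconstant monomial of degree at most $t$ has conditional mean zero, given everything that precedes the last block it involves.

3. Let $S$ be half the sum of $2M$ signs, and let $\beta_M(x)=\mathbb P\{S=x\}$. If a signed measure $\nu$ on $\{-M,\dots,M\}$ annihilates polynomials of degree at most $t$, then $\nu(S)/\beta_M(S)$ has order greater than $t$. This is because the conditional mean given $S$ of a monomial of degree at most $t$ is a polynomial in $S$ of degree at most $t$ (Minsky and Papert, 1969).

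We also need the following bound, for integers $1\le i\le D$:

$$\prod_{\substack{1\le l\le D\\ l\ne i}}\frac{l^2}{|l^2-i^2|}=\frac{2\,(D!)^2}{(D-i)!\,(D+i)!}=2\prod_{l=1}^i\Big(1-\frac{i}{D+l}\Big)\le2e^{-i^2/(2D)}. \tag{5}$$

The construction starts from the corner of $|S|$ at zero. Because of this corner, a bounded perturbation of order $D$ can change $\mathbb E|S|$ by a fraction comparable to $1/D$. The next lemma says that such perturbations fit side by side at arbitrarily many scales.

**Lemma 13** *There is an absolute constant $c\in(0,1)$ with the following property. For every $J$ there are $M$ and functions $\omega_1,\dots,\omega_J$ on $\{-1,1\}^{2M}$ such that $\sum_j|\omega_j|\le1$, each $\omega_j$ has order greater than $4^j$, and*

$$\mathbb E[|S|\,\omega_j]\ge c\,4^{-j}\,\mathbb E|S|,\qquad\mathbb E[|S|\,\omega_j]\ge c\,\mathbb E[|S|\,|\omega_j|].$$

We defer the calculation to Appendix A.

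Consider a product of $r$ copies of $S$, weighted by its absolute value. About $r4^{-j}$ factors are involved at scale $j$, and each carries order $4^j$. Every scale can therefore contribute a fixed multiple of $r$ to the order. To add these contributions we multiply functions of high order, in the manner of the composition of dual polynomials (Sherstov, 2013).

**Lemma 14** *For every $K$ there are $M$ and $c_K>0$ such that the following holds for all large $r$. Let $R=S_1\cdots S_r$, where $S_i$ is half the sum of the $i$th of $r$ disjoint blocks of $2M$ signs. Then there is a $Kr$-uniform density $F$ with*

$$\mathbb E[F|R|]\le e^{-c_Kr}\,\mathbb E|R|.$$

**Proof** Let $c$ be as in Lemma 13. We claim that there is an absolute $\gamma>0$ such that, for all large $n$, some $f_n:\{-1,1\}^n\to[-1,1]$ has order greater than $\gamma n$ and equals $1$ on

$$E_n=\Big\{\sigma:\ \sum_i\sigma_i\ge cn/2\Big\}.$$

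By Hoeffding's inequality, $E_n$ has probability at most $e^{-c^2n/8}$. The Gilbert–Varshamov bound gives binary linear codes of any rate below one whose minimum distance is proportional to $n$. Hence there is a subgroup of $\{-1,1\}^n$ of size at most $e^{c^2n/16}$ whose dual code has minimum distance greater than $\gamma n$.

Let $E'_n$ be the union of the cosets of this subgroup that meet $E_n$. Its probability $\alpha$ is at most $1/2$ for large $n$. The function $f_n=(\mathbf 1[E_n']-\alpha)/(1-\alpha)$ has mean zero and is constant on cosets. Its Fourier expansion therefore involves only nonzero words of the dual code. This proves the claim.

Apply Lemma 13 with $J=\lceil2K/(c\gamma)\rceil$. Given the blocks $z=(z_1,\dots,z_r)$, mark them independently at random. Block $i$ receives the mark $(j,\sigma_i)\in\{1,\dots,J\}\times\{-1,1\}$ with probability $\max\{0,\sigma_i\omega_j(z_i)\}$. It stays unmarked with probability $1-\sum_j|\omega_j(z_i)|$.

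Let $I_j$ be the set of blocks marked with $j$. Call $(I_1,\dots,I_J)$ *full* if $|I_j|\ge c4^{-j}r/2$ for all $j$. For large $r$ we can define

$$W=\prod_{j=1}^Jf_{|I_j|}\big((\sigma_i)_{i\in I_j}\big)\ \text{ in the full case},\qquad W=0\ \text{ otherwise}.$$

Put $F(z)=1-\mathbb E[W\mid z]$. Since $|W|\le1$, we have $F\ge0$.

Expand each $f_{|I_j|}$ in monomials and sum over the signs $\sigma_i$. This writes $F-1$ as a linear combination of the functions

$$\prod_{i\notin\cup_jI_j}\Big(1-\sum_j|\omega_j(z_i)|\Big)\ \prod_{j=1}^J\Big(\prod_{i\in T_j}\omega_j(z_i)\prod_{i\in I_j\setminus T_j}|\omega_j(z_i)|\Big),$$

where $(I_j)$ is full, $T_j\subset I_j$ and $|T_j|>\gamma|I_j|$. Each such function has order greater than

$$\sum_j4^j|T_j|\ge Jc\gamma r/2\ge Kr.$$

Thus $F$ is a $Kr$-uniform density.

It remains to bound $\mathbb E[F|R|]/\mathbb E|R|$. This ratio equals $\widetilde{\mathbb E}[1-W]$, where under $\widetilde{\mathbb E}$ the blocks are independent with density $|S|/\mathbb E|S|$ and are marked as before. The marks are then independent and identically distributed.

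By Lemma 13, a block lies in $I_j$ with probability at least $c4^{-j}$, and given this event its sign $\sigma_i$ has mean at least $c$. Apply Hoeffding's inequality to the sums $\sum_i\mathbf 1[i\in I_j]$ and $\sum_i\mathbf 1[i\in I_j](\sigma_i-c/2)$, for each $j$. Outside an event whose probability is exponentially small in $r$, the family $(I_j)$ is full and $(\sigma_i)_{i\in I_j}\in E_{|I_j|}$ for every $j$. In that case $W=1$. Since $1-W\le2$ always, the lemma follows. ■

The exponential gain in Lemma 14 pays for any polynomial loss. We spend it on one more factor, which selects a single value of $|R|$.

**Lemma 15** *Let $K$ be a positive integer and $\delta>0$. On some cube there are a polynomial $G$ of degree $r'\ge1$, a function $\xi$ with values in $\{-1,0,1\}$, and two $Kr'$-uniform distributions, called on and off, such that for some $\rho\in(0,1]$,*

$$\mathbb P_{\rm on}\{\xi=1\}=\mathbb P_{\rm on}\{\xi=-1\}=\rho/2,\qquad\mathbb E_{\rm on}|G-\xi|\le\delta\rho,\qquad\mathbb E_{\rm off}|G|\le\delta\rho.$$

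**Proof** Take $M$, $R$ and $F$ from Lemma 14 with $2K$ in place of $K$. Put $t=2Kr$, so that $t\ge K(r+1)$. We will let $r$ grow with $M$ fixed.

The function $|R|$ takes at most $A=(r+1)^{M+1}$ values. One of them contributes at least a fraction $1/A$ of $\mathbb E|R|$. After rescaling $R$, we may therefore assume that

$$\mathbb E|R|\le A\pi,\qquad\text{where }\pi=\mathbb P\{|R|=1\}>0.$$

Let $h=Atr$. Let $a_0,\dots,a_t$ be the Lagrange weights that express the value at $1$ of a polynomial of degree at most $t$ through its values at the points $(ih)^2$, $0\le i\le t$. Then $a_0=\prod_{l=1}^t(1-(lh)^{-2})\in(0,1]$. For $i\ge1$, (5) gives

$$|a_i|=\frac1{(ih)^2}\prod_{\substack{1\le l\le t\\l\ne i}}\frac{l^2h^2-1}{|l^2-i^2|h^2}\le\frac2{(ih)^2}.$$

Let $\nu$ be the symmetric signed measure with total mass $1$ on $\{\pm1\}$ and total mass $-a_i$ on $\{\pm ih\}$, for $0\le i\le t$. It annihilates polynomials of degree at most $t$: odd ones by symmetry, and even ones by interpolation. Its atoms have absolute value at most $1$.

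Add a new block of $2(th)^2$ signs, with half-sum $S_0$. Let $\lambda$ be the least of the probabilities $\mathbb P\{S_0=x\}$ over integers $|x|\le th$. The local limit theorem gives $1/\lambda=O(th)$. The function $\omega=\lambda\nu(S_0)/\beta_{(th)^2}(S_0)$ has order greater than $t$ and satisfies $|\omega|\le1$. It is positive where $|S_0|=1$, and

$$\mathbb E\big[\omega\,\mathbf 1[|S_0|=1]\big]=\lambda,\qquad\mathbb E\big[|\omega S_0|\,\mathbf 1[|S_0|\ne1]\big]=\lambda\sum_{i=1}^tih|a_i|\le\frac{2\lambda t}h. \tag{6}$$

Let $\chi=1$ where $|R|=1$, and $\chi=-1$ elsewhere. Define

$$G=RS_0,\qquad\xi=G\,\mathbf 1[|R|=|S_0|=1],$$

$$F_{\rm off}=F,\qquad F_{\rm on}=(1-|\omega|)F+|\omega|+\omega\chi.$$

The polynomial $G$ has degree $r'=r+1$. We have $F_{\rm on}\ge0$, and

$$F_{\rm on}-1=(1-|\omega|)(F-1)+\omega\chi$$

has order greater than $t$. So both densities are $t$-uniform.

Negating the new block preserves $F_{\rm on}$ and negates $\xi$, so $\xi$ is symmetric. By (6),

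$$\rho=\mathbb P_{\rm on}\{\xi\ne0\}\ge2\lambda\pi.$$

Since $\mathbb E|S_0|\le th$, Lemma 14 gives

$$\mathbb E_{\rm off}|G|\le e^{-c_{2K}r}A\pi th.$$

The function $|\omega|+\omega\chi$ vanishes where $|S_0|=1$ and $|R|\ne1$, and it is at most $2|\omega|$ everywhere. Hence, by (6),

$$\mathbb E_{\rm on}|G-\xi|\le\mathbb E_{\rm off}|G|+4A\pi\lambda t/h.$$

After division by $\rho$, both errors are at most

$$O\big(e^{-c_{2K}r}A(th)^2\big)+2/r.$$

As $A$, $t$ and $h$ are polynomial in $r$, this is less than $\delta$ for large $r$. ■

The last step is a discrete Skorokhod embedding, in which the switch does the stopping.

**Proof [Proof of Proposition 12]** We begin with two-point laws. Fix $\theta\in(0,1)$ and $\delta'>0$. Choose integers $0<a<b$ with $|a/b-\theta|\le\delta'$, and put $T=b^2/\delta'$. Apply Lemma 15 with accuracy at most $\delta'/(T+1)$. On $n=\lceil T/\rho\rceil$ disjoint copies of its cube, define

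$$\Gamma_\theta=\frac1b\sum_{i=1}^nG(z_i).$$

In the *idle* distribution, the copies are independent and off. Then $|\Gamma_\theta|$ has mean at most $\delta'$, because $n\rho\le T+1$.

In the *active* distribution, we start a counter at $C_0=a$. While the counter lies strictly between $0$ and $b$, we draw the next copy from the on distribution and add its value of $\xi$ to the counter. Afterwards the counter stays fixed, and the remaining copies are off. By Lemma 15, $\Gamma_\theta$ is within $\delta'$ of $(C_n-a)/b$ in $L_1$.

If continued indefinitely, the counter would be absorbed at $b$ with probability $a/b$, and absorption would take $a(b-a)/\rho$ steps on average. By Markov's inequality, it is not yet absorbed at time $n$ with probability at most $b^2/T=\delta'$. We can therefore couple the active distribution with a Bernoulli variable $I$ of mean $\theta$ so that

$$\mathbb E_{\rm active}|\Gamma_\theta-(I-\theta)|\le4\delta'. \tag{7}$$

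Both distributions are $Kr'$-uniform, by the second fact above.

Now let one of the given laws have atoms $u_1,\dots,u_s$, all of positive mass. Conditionally on $\{u_i,\dots,u_s\}$, let $m_i$ be its mean and $\theta_i$ the probability of $u_i$. Then $m_1=0$, $m_s=u_s$, and for $i<s$,

$$m_i+(I-\theta_i)(u_i-m_{i+1})=\begin{cases}u_i&\text{if }I=1,\\m_{i+1}&\text{if }I=0.\end{cases} \tag{8}$$

Associate with this law the polynomial map $\sum_{i<s}(u_i-m_{i+1})\Gamma_{\theta_i}$. Let $\Gamma$ be the sum of these maps over all the given laws, with a separate group of variables for every term. Only finitely many values of $\theta$ occur, so a single application of Lemma 15 serves all of them. Thus $\Gamma$ has degree at most $r:=r'$.

To produce a particular law, make the groups of all other laws idle. Go through its own groups in order, drawing each from the active distribution together with its variable $I_i$, until the first $I_i=1$. Make the remaining groups idle. The joint distribution is $Kr$-uniform.

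Set $U=u_i$ for the first $i$ with $I_i=1$, and $U=u_s$ if there is none. Then $U$ has the required law. By (8), it is the sum of $(I_i-\theta_i)(u_i-m_{i+1})$ over the active groups. By (7) and the bound for idle groups, the mean of $\|\Gamma-U\|$ is at most $4\delta'$ times the sum of $\|u_i-m_{i+1}\|$ over all groups. That sum depends only on the given laws, so a small enough $\delta'$ completes the proof. ■

## Appendix A. Proof of Lemma 13

We use divided differences at the squares, a device familiar from the dual polynomial of Špalek (2008). Three extra nodes make the weights decay fast enough. Below, $C$ denotes absolute constants.

For an integer $D\ge1$, let $a$ and $b$ range over the nodes $\{\frac14,\frac12,\frac34,1,2,\dots,D\}$, and put

$$w_a=a^2\prod_{b\ne a}\frac{b^2}{b^2-a^2}.$$

Interpolating $z^{i+1}$ at the points $a^2$ and evaluating at $z=0$ gives

$$\sum_aw_aa^{2i}=0\qquad\text{for }0\le i\le D+1. \tag{9}$$

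For integer $a$, we bound the factors with integer $b$ by (5), and the three remaining factors contribute at most $Ca^{-6}$. For fractional $a$, the product is bounded uniformly in $D$, since $\prod_{l\ge1}(1-a^2/l^2)>0$. Hence

$$|w_a|\le Ca^{-4}e^{-a^2/(2D)}. \tag{10}$$

In particular, $\sum_a|w_a|$ and $\sum_aa|w_a|$ are bounded uniformly in $D$.

Next we use the identities

$$\sum_a\frac{w_a}{a^2+s}=\prod_b\frac{b^2}{b^2+s},\qquad a=\frac1\pi\int_0^\infty\Big(1-\frac s{a^2+s}\Big)s^{-1/2}\,ds,$$

the first of which is a partial fraction expansion. Since $\sum_aw_a=0$ and $\sum_bb^{-2}\le24$, they yield

$$-\sum_aw_aa=\frac1\pi\int_0^\infty s^{1/2}\prod_b\Big(1+\frac s{b^2}\Big)^{-1}ds\ge\frac1\pi\int_0^\infty s^{1/2}e^{-24s}\,ds=:c_0>0. \tag{11}$$

Fix a power of two $\kappa\le1/8$ such that $\kappa\sum_a|w_a|\le c_0/2$ for all $D$.

Let $M=\sigma^2$, where $\sigma$ is a large power of two. For $1\le j\le J$, use the weights for $D=4^j$ and set $h_j=\sigma2^{-j-2}$. For large $\sigma$, all the numbers $\kappa h_j$ and $ah_j$ are integers. Let $\lambda_{j,a}$ be the law of $\pm ah_j+\zeta$, where the sign is uniform and $\zeta$ is independent of it and uniform on $\{0,\dots,\kappa h_j-1\}$. Define

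$$\nu_j=-c_12^{-j}\sum_aw_a\lambda_{j,a},\qquad\omega_j=\frac{\nu_j(S)}{\beta_M(S)},$$

with an absolute constant $c_1>0$ chosen below. The measure $\nu_j$ is supported in $|x|\le2^J\sigma$, which lies within $\{-M,\dots,M\}$ for large $\sigma$.

By symmetry and (9), the measure without the shift $\zeta$ annihilates polynomials of degree at most $4^j$. Shifts preserve this property. So $\omega_j$ has order greater than $4^j$.

For fixed $j$, the measures $\lambda_{j,a}$ have disjoint supports. On the support of $\lambda_{j,a}$ we have $h_j/8\le|x|\le2ah_j$, and therefore $a^2/(2\cdot4^j)\ge x^2/\sigma^2$. Each atom of $\lambda_{j,a}$ has mass $1/(2\kappa h_j)$. Thus (10) gives

$$|\nu_j(x)|\le\frac{Cc_1}\sigma\,e^{-x^2/\sigma^2}\Big(\frac{h_j}{|x|}\Big)^4\mathbf 1[|x|\ge h_j/8].$$

The $h_j$ form a geometric sequence, so

$$\sum_j|\nu_j(x)|\le Cc_1\sigma^{-1}e^{-x^2/\sigma^2},$$

with $C$ independent of $J$. By the local limit theorem, $\beta_M(x)\ge e^{-x^2/\sigma^2}/(2\sigma)$ for all integers $|x|\le2^J\sigma$ once $\sigma$ is large. A sufficiently small absolute $c_1$ therefore ensures $\sum_j|\omega_j|\le1$.

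Finally, the shift changes $|x|$ by at most $\kappa h_j$. By (11) and the choice of $\kappa$,

$$\mathbb E[|S|\,\omega_j]=\sum_x|x|\,\nu_j(x)\ge c_12^{-j}h_j\,\frac{c_0}2=\frac{c_0c_1}8\,\sigma4^{-j}.$$

On the other hand,

$$\mathbb E[|S|\,|\omega_j|]\le c_12^{-j}\,2h_j\sum_aa|w_a|\le C\sigma4^{-j},$$

and $\mathbb E|S|\le\sigma$. Both inequalities of the lemma follow. ■
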